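# Private Shotgun DNA Sequencing: The Optimal Coverage Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genome can be hidden from a sequencer by pooling it with genomes that only a trusted data collector knows. To leak at most $\beta$ nats per SNP and individual, the structured scheme of Gholami, Maddah-Ali and Motahari prescribes a coverage depth exponential in $1/\beta$. We determine the optimal depth for one sequencer, independent binary alleles, symmetric read errors, and public depths that are the same at all SNPs. When the other parameters are fixed and the error probability $\epsilon$ is below every minor allele frequency, the optimal depth is $(C+o(1))/\beta$ as $\beta\to0$. We give a variational formula for $C$ that holds for arbitrary allele frequencies.

When the known alleles are uniform, we prove three further results. The Fisher information factor in $C$ lies between $4\pi^2$ and $36\ln3$, which differ by less than $0.2\%$. For small $\epsilon$, matching non-asymptotic bounds of order $\ln(1/\epsilon)/\beta$ hold under constant and under Poisson coverage. Finally, if one individual is to be hidden even from noiseless reads, the number of known individuals needed for depth $O(1/\beta)$ is $\log_2(1/\beta)+\log_2\ln(1/\beta)+O(1)$.

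## I. Introduction

Much of the variation among human genomes lies in single nucleotide polymorphisms (SNPs). Reading them is medically useful, but it is usually done by an outside company, which thereby learns sensitive information about its customer. Protecting the data after it has been produced does not prevent this disclosure.

Gholami, Maddah-Ali and Motahari [1], [2] proposed to protect the sample itself. A trusted data collector mixes the fragments of $M$ unknown individuals with those of $K$ individuals whose genomes it knows. The sequencer reads the mixture, and the collector subtracts the known part. The scheme of [2] uses several non-colluding sequencers. The structured scheme of [1] needs only one. It takes $K=M$, assumes that the known alleles are uniform, and makes the depths proportional to powers of two. Its two main theorems guarantee a leakage of at most $\beta$ nats per SNP and individual when $M\ge(\ln2)/\beta$, and an error probability of at most $\epsilon$ at a total depth of order $4^M\ln(1/\epsilon)$. No converse is given.

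Mazooji, Dong and Shomorony [3] studied the best mixing proportions for one unknown individual, without read errors or a reconstruction condition. For uniform alleles they proved that the proportions $1,1,2,\dots,2^{K-1}$ are optimal for a given $K$, with leakage $2^{-K}$ bits. Under read errors, the depth needed to decode grows as the square of the dilution of the unknown individual (Lemma 1 below). Their guarantee therefore leads to a depth of order $\beta^{-2}$. This is the best order we can derive from the published analyses.

In this paper we show that the optimal order is $\beta^{-1}$, and we identify the leading constant. The results hold in the model of Section II.

- For uniform known alleles, an explicit scheme has depth $O(\ln(1/\epsilon)/\beta)$. For small $\epsilon$, every scheme needs this order (Theorem 1). The same holds under Poisson coverage (Theorem 4).
- For arbitrary allele frequencies and fixed $\epsilon$ below the minor allele frequencies, we find the limit of $\beta$ times the optimal depth (Theorem 2). This also removes the uniformity assumption of [1].
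- For one unknown individual, uniform known alleles, and privacy against noiseless reads, the optimal depth has a sharp threshold in $K$ (Theorem 3).

The main idea is to make the contribution of the known individuals smooth rather than uniform, so that the leakage is governed by Fisher information. Minimizing the Fisher information of bounded noise is a known approach to privacy, and its unrestricted solution is the squared sine density [4]. Optimal integer masks have also been studied for other leakage measures [6]. Here, however, the noise must be a weighted sum of independent alleles, and the squared sine is not of this form. Our explicit scheme is guided by a fact in Bobkov, Chistyakov and Götze [5], who credit it to K. Ball: a sum of three uniform variables has finite Fisher information, whereas a sum of two does not.

Section II gives the problem setting. Section III treats constant coverage depth, Section IV treats random coverage depth, and Section V concludes.

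## II. Problem Setting

There are $N$ SNP positions. At position $n$, unknown individual $m\in\{0,\dots,M-1\}$ has allele $X_{m,n}\sim\mathrm{Ber}(p_n)$, and known individual $k\in\{1,\dots,K\}$ has allele $Y_{k,n}\sim\mathrm{Ber}(q_n)$. All alleles are independent, and $p_n,q_n\in(0,1)$. We write $\mathbf x_n$ and $\mathbf y_n$ for the allele vectors at position $n$. The known alleles are *uniform* if $q_n=1/2$ for all $n$, as assumed in [1].

A *scheme* consists of public nonnegative integers $a_m$ and $b_k$. At every position, the pool contains $a_m$ fragments of unknown individual $m$ and $b_k$ fragments of known individual $k$. The *total depth* is
$$D=\sum_m a_m+\sum_k b_k\ge1 .$$

As in [1], a fragment contains at most one SNP, is mapped correctly, and carries no label of its owner. Each read is flipped independently with probability $\eta\in(0,1/2)$. The sequencer's observation at position $n$ is therefore the number $R_n$ of reads equal to $1$. The data collector sees all $R_n$ and all $\mathbf y_n$, and outputs estimates $\hat{\mathbf x}_n$. Information is measured in nats. For $\epsilon,\beta\in(0,1)$, the requirements of [1] are as follows.

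- *Reconstruction condition:*
$$\mathbb P(\hat{\mathbf x}_n\ne\mathbf x_n)\le\epsilon\quad\text{for all }n.\tag{1}$$
- *Privacy condition:*
$$\frac{I(\mathbf x_1,\dots,\mathbf x_N;R_1,\dots,R_N)}{MN}=\frac1{MN}\sum_nI(\mathbf x_n;R_n)\le\beta.\tag{2}$$

Let $S_n=a\cdot\mathbf x_n+b\cdot\mathbf y_n$ be the noiseless count. A scheme is *strongly private* if (2) holds with $S_n$ in place of $R_n$. This implies (2) by data processing, and it is the notion that the privacy analyses of [1] and [3] use.

Let $D_M(\beta)$ be the least total depth, over all $K$, $a$ and $b$, at which (1) and (2) hold. We use the notation
$$\kappa=\frac{\eta(1-\eta)}{(1-2\eta)^2},\qquad \bar v=\frac1N\sum_np_n(1-p_n),\qquad p_*=\min_n\min\{p_n,1-p_n\}.$$
The norm $\|\cdot\|$ is Euclidean. The standard normal density and upper tail are $\varphi$ and $Q$.

## III. Optimal Schemes with Constant Coverage Depth

In our constructions each depth is a base depth $\alpha_0\in\mathbb N$ times an integer *weight*. If $L$ is the sum of all weights, then $D=\alpha_0L$. The weighted sum of the known alleles is called the *mask*.

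For $t$ a power of two, a *ladder* of length $t$ and step $h$ consists of $\log_2t$ known individuals with weights $h,2h,\dots,th/2$. For uniform known alleles it contributes $hU_t$ to the mask, where $U_t$ is uniform on $\{0,\dots,t-1\}$. The scheme of [1] and the binary scheme of [3] each use one ladder.

We state the results first. The models in the data collector and the sequencer are developed in Subsections III-A and III-B, and the proofs follow in Subsections III-C to III-E.

**Theorem 1.** *(a) Suppose the known alleles are uniform. Give unknown individual $m$ weight $2^m$, and use three ladders of length $t$ and step $1$, so that $K=3\log_2t$ and $L=2^M+3t-4$. The scheme is strongly private if*
$$\frac{(4^M-1)(t+1)}{5t^3}\le M\beta,\tag{3}$$
*and it satisfies (1) if*
$$\alpha_0\ge\Big(8\kappa L+\frac4{3(1-2\eta)}\Big)\ln\frac2\epsilon.\tag{4}$$

*(b) For any $M$, $K$ and allele frequencies, every scheme satisfying (1) and (2) has*
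$$D\ge\frac{\bar v\,\eta(1-\eta)}{\beta}\ln\frac{p_*}{2\epsilon}.$$

With $M=1$ and $t$ of order $\beta^{-1/2}$, part (a) gives $D=O(\ln(2/\epsilon)/\beta)$, with a constant depending only on $\eta$.

The exact constant involves two quantities. Let $\pi_n$ be the law of $\mathbf x_n$. For $u\in[0,\infty)^M$, the least error probability in decoding $\mathbf x_n$ from $u\cdot\mathbf x_n+\mathcal N(0,1)$ is
$$e_n(u)=1-\int\max_x\pi_n(x)\varphi(z-u\cdot x)\,dz .$$
The first quantity is
$$E_M=\min\{\|u\|^2:\ e_n(u)\le\epsilon\text{ for all }n\}.$$

Let $J(W)=\int f'^2/f$ be the Fisher information of a random variable $W$ with an absolutely continuous density $f$, and put $J(W)=\infty$ if there is no such density. Let $\mathcal W$ be the set of nonnegative sequences $w$ with $\sum_kw_k\le1$. The second quantity is
$$\mathcal J=\inf_{w\in\mathcal W}\frac1N\sum_np_n(1-p_n)\,J(W_n(w)),\qquad W_n(w)=\sum_{k\ge1}w_kY_{k,n}.$$
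For uniform known alleles, $\mathcal J=\bar vJ_*$, where $J_*$ is a universal constant.

**Theorem 2.** *Fix $N$, $\eta$, the allele frequencies, and $\epsilon<p_*$.*

*(a) For every fixed $M$,*
$$\lim_{\beta\to0}\beta D_M(\beta)=C_M:=\frac{\kappa E_M\mathcal J}{2M}\in(0,\infty).$$
*The limit is attained by strongly private schemes with $K=O(\log(1/\beta))$.*

*(b) If $M$ may depend on $\beta$, the optimal depth per unknown individual satisfies*
$$\lim_{\beta\to0}\beta\inf_M\frac{D_M(\beta)}M=\min_M\frac{C_M}M.$$
*For all sufficiently small $\epsilon$ the minimum is at $M=1$. Moreover, $C_1\sim4\kappa\mathcal J\ln(1/\epsilon)$ as $\epsilon\to0$.*

*(c) $39.47<4\pi^2<J_*\le36\ln3<39.56$.*

For instance, if $p_n=q_n=1/2$ for all $n$, then $C_1=\frac12\kappa J_*\,Q^{-1}(\epsilon)^2$.

The next theorem describes what happens when known individuals are scarce.

**Theorem 3.** *Fix the parameters as in Theorem 2, with $M=1$ and uniform known alleles. Let $D^{\rm s}(\beta,K)$ be the least total depth of a strongly private scheme that satisfies (1) and has at most $K$ known individuals. Consider a sequence of pairs $(\beta,K)$ with $\beta\to0$ and*
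$$\frac{2^{K+1}\beta}{\bar v\ln(1/\beta)}\to\lambda\in(0,\infty).\tag{5}$$

*(a) If $\lambda\le1$, then $D^{\rm s}=\beta^{-(2-\lambda)+o(1)}$ and $\beta D^{\rm s}\to\infty$.*

*(b) If $\lambda>1$, then*
$$\frac{\lambda}{\lambda-1}C_1\le\liminf\beta D^{\rm s}\le\limsup\beta D^{\rm s}\le\frac{36\ln3}{J_*}\cdot\frac{\lambda}{\lambda-1}C_1 .$$
*The ratio of the two bounds is less than $1.002$.*

**Example.** Let $\eta=\epsilon=0.01$, let the known alleles be uniform, and allow a leakage of $0.01$ bit. The example in [1] uses $M=K=100$ and $\alpha_0\approx9.6\times10^{29}$, which is about $2.4\times10^{58}$ reads per SNP and unknown individual. Theorem 1 applies with $M=1$, $t=16$, $K=12$, $L=46$ and $\alpha_0=28$. This is $1288$ reads per SNP.

### A. Mathematical Model in the Data Collector

The positions are independent, so the optimal estimate of $\mathbf x_n$ uses only $R_n$ and $\mathbf y_n$. We drop the index $n$ when the position is fixed. Given $(\mathbf x,\mathbf y)$, the count $R$ is a sum of $D$ independent Bernoulli variables, with
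$$\mathbb E[R\mid\mathbf x,\mathbf y]=\eta D+(1-2\eta)S,\qquad \mathrm{Var}(R\mid\mathbf x,\mathbf y)=\sigma^2:=D\eta(1-\eta).$$

**Lemma 1.** *(a) If $a_m=2^m\alpha_0$, $D=\alpha_0L$ and (4) holds, then (1) holds.*

*(b) Condition (1) implies $a_m^2\ge\frac{\kappa D}2\ln\frac{p_*}{2\epsilon}$ for every $m$.*

*(c) Always $\mathbb P(R=r\mid\mathbf x,\mathbf y)\le1/\sigma$. If $M$ is fixed, $D\to\infty$ and $a/\sqrt{\kappa D}\to u$, then the least error probability at position $n$ tends to $e_n(u)$, whatever $K$ and $b$ are.*

*Proof.* (a) Given $\mathbf y$, the possible means of $R$ are $(1-2\eta)\alpha_0$ apart. Decode to the nearest one. By Bernstein's inequality, the error probability is at most $2\exp(-z^2/(2\sigma^2+2z/3))$ with $z=(1-2\eta)\alpha_0/2$. By (4) this is at most $\epsilon$.

(b) Reveal all alleles except $X_m$ to the decoder. At least half of the other individuals' fragments carry the same allele, say $0$. Reveal also the reads of those that carry $1$. What remains is a function of $D'\ge D/2$ reads, listed in uniformly random order.

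If $X_m=0$, these reads have law $P_0=\mathrm{Ber}(\eta)^{D'}$. If $X_m=1$, their law $P_1$ is obtained by using $\mathrm{Ber}(1-\eta)$ on a uniformly random set $A$ of $a_m$ coordinates. With $A'$ an independent copy of $A$,
$$\mathbb E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E\Big(1+\frac1\kappa\Big)^{|A\cap A'|}\le\Big(1+\frac{a_m}{\kappa D'}\Big)^{a_m}\le e^{2a_m^2/(\kappa D)}.$$
The first inequality holds because a convex function of a hypergeometric variable has mean at most that for the corresponding binomial variable [9, Theorem 4]. By Jensen's inequality, $\mathrm{KL}(P_1\|P_0)\le2a_m^2/(\kappa D)$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$ [10, Lemma 2.6]. Hence $\epsilon\ge\frac{p_*}2e^{-2a_m^2/(\kappa D)}$.

(c) Given $(\mathbf x,\mathbf y)$, the characteristic function of the standardized count has modulus
$$\big(1-4\eta(1-\eta)\sin^2(\theta/2\sigma)\big)^{D/2}\le e^{-2\theta^2/\pi^2},\qquad|\theta|\le\pi\sigma.$$
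Fourier inversion gives the bound $\sqrt{\pi/8}/\sigma\le1/\sigma$.

By Lyapunov's theorem, this characteristic function tends to $e^{-\theta^2/2}$, uniformly in the alleles and depths. Inversion and dominated convergence then give, uniformly,
$$\sigma\,\mathbb P(R=r\mid\mathbf x,\mathbf y)=\varphi(z-u\cdot\mathbf x)+o(1),\qquad z=\frac{r-\mathbb E[R\mid\mathbf 0,\mathbf y]}{\sigma}.$$
Given $\mathbf y$, the optimal success probability is $\sum_r\max_x\pi_n(x)\mathbb P(R=r\mid x,\mathbf y)$. Over $|z|\le z_0$ this is a convergent Riemann sum. The remaining terms total $O(z_0^{-2})$ by Chebyshev's inequality. Letting $z_0\to\infty$ gives the limit $1-e_n(u)$. ∎

**Lemma 2.** *If $\epsilon<p_*$, then $0<E_M<\infty$. For every $\delta>0$ there are $h>0$ and a nonnegative integer vector $\nu$ with $\|h\nu\|^2\le E_M+\delta$ and $e_n(h\nu)<\epsilon$ for all $n$.*

*Proof.* Each $e_n$ is continuous, and $e_n(0)\ge p_*>\epsilon$. The choice $u_m=2^md$ gives $e_n(u)\le2Q(d/2)$. So the minimum defining $E_M$ is attained at some $u\ne0$.

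We claim that $e_n(\omega u)<e_n(u)$ for $\omega>1$. Let $f_x$ be $\pi_n(x)$ times the density of $\mathcal N(u\cdot x,\omega^{-2})$, and let $\gamma$ be the density of $\mathcal N(0,1-\omega^{-2})$. Then
$$1-e_n(u)=\int\max_x(f_x*\gamma)\le\int(\max_xf_x)*\gamma=1-e_n(\omega u).$$
Since $\gamma>0$ everywhere, equality would force a single $f_x$ to be maximal almost everywhere. The success probability would then be $\pi_n(x)$, contradicting $e_n(u)<e_n(0)$. This proves the claim. Now take $\omega$ close to $1$ and approximate $\omega u$ by a nonnegative rational vector. ∎

### B. Mathematical Model in the Sequencer

**Lemma 3.** *Condition (2) implies $M\beta\ge2\bar v(1-2\eta)^2\|a\|^2/D^2$.*

*Proof.* The alleles are independent, so $I(\mathbf x;R)\ge\sum_mI(X_m;R)$. The variable $R/D$ lies in $[0,1]$, and its means given $X_m=0$ and $X_m=1$ differ by $(1-2\eta)a_m/D$. The total variation distance between the two conditional laws is at least this large. Pinsker's inequality gives $I(X_m;R)\ge2p(1-p)(1-2\eta)^2a_m^2/D^2$. Sum over $m$ and average over $n$. ∎

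For a nonnegative random variable $Z$ with finitely many values, let $\mathrm{Ent}\,Z=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ$. Taylor's formula and $\ln z\le z-1$ give
$$\frac{\mathrm{Var}Z}{2\max Z}\le\mathrm{Ent}\,Z\le\min\Big\{\frac{\mathrm{Var}Z}{2\min Z},\frac{\mathrm{Var}Z}{\mathbb EZ}\Big\},\tag{6}$$
where $0/0=0$ here and below. If the unknown individuals have weights $\nu$, $V=\nu\cdot\mathbf x$, and the mask $B$ has mass function $f$, then
$$I(\mathbf x;S)=I(V;V+B)=\sum_{j\in\mathbb Z}\mathrm{Ent}\,f(j-V).\tag{7}$$

We use Huber's formula [7, Section 4.4], in the equivalent form
$$J(W)=\sup_{\psi\in C_c^\infty(\mathbb R)}\big(2\,\mathbb E\psi'(W)-\mathbb E\psi(W)^2\big).\tag{8}$$
It shows that $J$ is lower semicontinuous under convergence in distribution, and that adding an independent variable does not increase $J$.

The next lemma connects (7) with $J$. Write $\Delta f(j)=f(j+1)-f(j)$.

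**Lemma 4.** *Let $B_\ell$ be integer random variables in $[0,A\ell]$ whose mass functions satisfy $|\Delta^3f_\ell|\le A\ell^{-4}$, for a constant $A$. Suppose that $B_\ell/\ell\to W$ in distribution as $\ell\to\infty$. If $V$ is a fixed bounded integer variable independent of $B_\ell$, then*
$$\ell^2I(V;V+B_\ell)\to\tfrac12\mathrm{Var}(V)\,J(W).$$

*Proof.* Summing from the left end of the support gives $|\Delta^if_\ell|=O(\ell^{-i-1})$ for $i=0,1,2$. By the Arzelà–Ascoli theorem, $W$ has a $C^2$ density $f$, and
$$\ell^{i+1}\Delta^if_\ell(\lfloor\ell x\rfloor)\to f^{(i)}(x)\quad\text{uniformly, for }i=0,1,2.$$
Put $\iota_\ell(x)=\ell^3\,\mathrm{Ent}f_\ell(\lfloor\ell x\rfloor-V)$. By (7), $\ell^2I=\int\iota_\ell$, and the $\iota_\ell$ vanish outside a fixed bounded interval. Where $f(x)>0$, (6) gives $\iota_\ell(x)\to\mathrm{Var}(V)f'(x)^2/(2f(x))$.

It remains to show that the $\iota_\ell$ are uniformly bounded and tend to $0$ at almost every zero of $f$. We use a discrete version of Glaeser's argument [11]. By the last bound in (6),
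$$\iota_\ell(x)\le c_V\max_{|i-\ell x|\le c_V}\ell^3\big(\Delta\sqrt{f_\ell}(i)\big)^2,$$
where $c_V$ depends only on the law of $V$. Fix $i$ and put
$$F_0=\ell\max\{f_\ell(i),f_\ell(i+1)\},\qquad F_1=\ell^2|\Delta f_\ell(i)|,\qquad F_2=\ell^3|\Delta^2f_\ell(i)|.$$
Let $h\ell$ be a positive integer. Expand $f_\ell(i\pm h\ell)\ge0$ by Newton's formula, with the sign that makes the linear term nonpositive. This gives $hF_1\le F_0+h^2F_2+Ah^3$. Consequently, for every $\omega>0$,
$$\ell^{3/2}\big|\Delta\sqrt{f_\ell}(i)\big|\le\frac{F_1}{\sqrt{F_0}}\le\frac1\omega+2\omega\big(F_2+2A\omega\sqrt{F_0}\big).\tag{9}$$
Indeed, if $\omega\ell\sqrt{F_0}\ge1$, choose $h\in[\omega\sqrt{F_0},2\omega\sqrt{F_0}]$. Otherwise use $F_1\le\ell F_0$.

Taking $\omega=1$ proves boundedness. If $f(x)=f''(x)=0$, then $F_0,F_2\to0$, and (9) with $\omega$ arbitrarily large gives $\iota_\ell(x)\to0$. The zeros of $f$ at which $f''\ne0$ are isolated, so they form a null set. Bounded convergence finishes the proof. ∎

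The required smoothness can be obtained with a small total weight, at all allele frequencies simultaneously.

**Lemma 5.** *There is an integer $r$, depending only on $q_1,\dots,q_N$, with the following property. For fixed $\delta\in(0,1)$ and all large $\ell$, there are at most $r\log_2\ell$ positive integer weights, of sum at most $\delta\ell$, whose mask has a mass function $g_n$ with $\sup|\Delta^3g_n|=O(\ell^{-4})$ at every position $n$.*

*Proof.* Choose $r$ with $(1-q_n(1-q_n))^r\le2^{-10}$ for all $n$. Let $k$ be the largest integer with $r2^{k+1}\le\delta\ell$. For each $j=1,\dots,k$, draw $r$ weights independently and uniformly from $\{1,\dots,2^j\}$.

Let $|\theta|\le\pi$. For a weight $c$ at a level $j$ with $2^j|\theta|\ge2\pi$, we have $|\mathbb Ee^{ic\theta}|\le\pi/(2^j|\theta|)\le1/2$. Hence
$$\mathbb E\,|1-q_n+q_ne^{ic\theta}|^2=1-2q_n(1-q_n)(1-\mathbb E\cos c\theta)\le1-q_n(1-q_n).$$
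There are at least $\log_2(2^k|\theta|/2\pi)$ such levels. By independence and the Cauchy–Schwarz inequality, the characteristic function of the mask satisfies
$$\mathbb E|\hat g_n(\theta)|\le\min\big\{1,\,(2\pi/(2^k|\theta|))^5\big\}.$$
Thus $\sum_n\int_{-\pi}^\pi|\theta|^3|\hat g_n(\theta)|\,d\theta$ has mean $O(2^{-4k})=O(\ell^{-4})$. Choose weights for which it is at most its mean, and apply Fourier inversion. ∎

### C. Proof of Theorem 1

Part (b) follows by substituting Lemma 1(b) into Lemma 3. Reconstruction in part (a) is Lemma 1(a). We prove strong privacy.

Let $f$ be the mass function of the sum of three independent copies of $U_t$, and put $g=t^3f$. For $-1\le j\le t-1$ we have $g(j)=(j+1)(j+2)/2$. So the first $t$ squared increments of $\sqrt g$ sum to
$$\sum_{i=1}^t\frac1{1+\sqrt{1-i^{-2}}}\le\sum_{i=1}^t\Big(\frac12+\frac1{4i^2-2}\Big)\le\frac t2+\frac{11}{16}.$$
By symmetry, the same holds for the last $t$ increments.

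For $t\le j\le2t-2$ we have $g(j)-g(j-1)=3t-2-2j$, and both values of $g$ are at least $t(t+1)/2$. These increments contribute at most
$$\frac{t(t-1)(t-2)/3}{2t(t+1)}\le\frac{t-1}6 .$$
Altogether,
$$\sum_j\big(\Delta\sqrt f(j)\big)^2\le\frac1{t^3}\Big(\frac{7t}6+\frac{29}{24}\Big)\le\frac{6(t+1)}{5t^3}.$$

The logarithmic Sobolev inequality for independent bits of any bias [8, Chapter 5] gives
$$\mathrm{Ent}\,F(\mathbf x)^2\le\frac12\sum_m\mathbb E\big(F(\mathbf x)-F(\mathbf x^{(m)})\big)^2,$$
where $\mathbf x^{(m)}$ is $\mathbf x$ with bit $m$ flipped. Apply it to each term of (7), and then use the triangle inequality for the Euclidean norm:
$$I(\mathbf x;S)\le\frac12\sum_m\sum_j\big(\sqrt{f(j)}-\sqrt{f(j-2^m)}\big)^2\le\frac12\sum_{m=0}^{M-1}4^m\,\frac{6(t+1)}{5t^3}.$$
The last expression is the left side of (3). ∎

### D. Proof of Theorem 2

We will use the following compactness property. After decreasing rearrangement, every $w\in\mathcal W$ satisfies $w_k\le1/k$. Hence any sequence of such vectors has a subsequence converging in Euclidean norm to an element of $\mathcal W$. Along that subsequence the centered sums $\sum_kw_k(Y_{k,n}-q_n)$ converge in $L^2$, for every $n$.

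**The constant is positive and finite.** If $f$ is a density on $[0,1]$ with finite Fisher information, then $\sqrt f\in H_0^1(0,1)$. Wirtinger's inequality gives
$$\int f'^2/f=4\int\big((\sqrt f)'\big)^2\ge4\pi^2,\tag{10}$$
with equality only for $f(x)=2\sin^2\pi x$. Thus $\mathcal J\ge4\pi^2\bar v$.

Now take $w_k=1/(2k^2)$. For large $|\theta|$, the number of indices with $w_k|\theta|\in[1,2]$ is of order $\sqrt{|\theta|}$. So the characteristic function of $W_n(w)$ decays faster than any power, and its density $f$ is smooth with compact support. Glaeser's inequality $f'^2\le2f\sup|f''|$ shows that $\mathcal J<\infty$. By Lemma 2, $0<C_M<\infty$.

**Converse in part (a).** Take schemes satisfying (1) and (2), with $\beta\to0$ and $\beta D\to\Gamma<\infty$. We must show that $\Gamma\ge C_M$.

Since $\epsilon<p_*$, we have $a\ne0$. Lemma 3 then shows that $D\to\infty$ and that $\|a\|^2/D$ is bounded. Pass to a subsequence along which $a/\sqrt{\kappa D}\to u$ and the rearranged vector $b/D$ converges to some $w\in\mathcal W$. Lemma 1(c) gives $\|u\|^2\ge E_M$.

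Fix a position, let $W=W_n(w)-\mathbb EW_n(w)$, and put
$$T=\frac{R-\mathbb ER}{(1-2\eta)D}.$$
The read errors contribute variance $\kappa/D$ to $T$, and $a/D\to0$. Hence $T\to W$ in distribution.

Fix $m$ and put $\theta=a_m/D$. Write $T=T_m+\xi$, where $\xi$ is the centered contribution of the reads of individual $m$. Then $T_m$ is independent of $(X_m,\xi)$, and
$$|\xi|\le\frac{\theta}{1-2\eta},\qquad\mathbb E[\xi\mid X_m]=\theta(X_m-p).$$
For $\psi\in C_c^\infty$, let $G=\theta(X_m-p)\psi(T)$. Let $\mathbb E_\otimes$ denote expectation under the product of the marginal laws of $X_m$ and $R$. Taylor's formula gives
$$\mathbb EG=\theta^2p(1-p)\,\mathbb E\psi'(T_m)+O(\theta^3),$$
$$\mathbb E_\otimes e^G=1+\tfrac12\theta^2p(1-p)\,\mathbb E\psi(T)^2+O(\theta^3).$$
By the Donsker–Varadhan inequality, $I(X_m;R)\ge\mathbb EG-\ln\mathbb E_\otimes e^G$. Also $D\theta^2\to\kappa u_m^2$. Summing over $m$ and taking the supremum over $\psi$ in (8), we obtain
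$$\liminf D\,I(\mathbf x_n;R_n)\ge\tfrac12\kappa\|u\|^2p_n(1-p_n)J(W_n(w)).$$
Averaging over $n$ gives $M\Gamma\ge\frac12\kappa E_M\mathcal J$, as required.

**Achievability in part (a).** Fix $\delta\in(0,1)$. Take $h$ and $\nu$ from Lemma 2, and take $w\in\mathcal W$ that attains $\mathcal J$ up to $\delta$. Put
$$\ell=\Bigg\lceil\sqrt{\frac{\|\nu\|^2(\mathcal J+2\delta)}{2M\beta}}\Bigg\rceil.$$
Give the unknown individuals the weights $\nu$. Use known individuals with the weights $\lfloor w_k\ell\rfloor$ for $k\le\ln\ell$, and further known individuals with the weights of Lemma 5. Then $L\to\infty$ and $L\le(1+\delta)\ell+O(1)$.

Convolution preserves the bound on third differences, so the whole mask $B$ has the smoothness required in Lemma 4. Every subsequential limit of $B/\ell$ is $W_n(w)$ plus an independent variable, and so has Fisher information at most $J(W_n(w))$. Since $\mathrm{Var}(\nu\cdot\mathbf x_n)=p_n(1-p_n)\|\nu\|^2$, Lemma 4 gives
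$$\limsup\frac{\ell^2}N\sum_nI(\mathbf x_n;S_n)\le\tfrac12\|\nu\|^2(\mathcal J+\delta).$$
The scheme is therefore strongly private for small $\beta$.

Set $\alpha_0=\lceil\kappa h^2L\rceil$. Then $a/\sqrt{\kappa D}\to h\nu$, so (1) holds for small $\beta$ by Lemma 1(c). Finally $D\sim\kappa h^2L^2$, which gives
$$\limsup\beta D\le\frac{\kappa(E_M+\delta)(1+\delta)^2(\mathcal J+2\delta)}{2M}.$$
Here $K\le\ln\ell+r\log_2\ell$, with $r$ independent of $\delta$. Letting $\delta\to0$ sufficiently slowly proves (a).

**Part (b).** We first exclude large $M$. Fix a position and let $\rho=\max\{p,1-p\}<1$. Given $\mathbf y$, the standard deviation of $R$ is at most $\tau=\sigma+\|a\|/2$. Apply Chebyshev's inequality to the values of $R$ more than $2\tau$ from the mean, and the bound $\pi_n(x)\mathbb P(R=r\mid x,\mathbf y)\le\rho^M/\sigma$ to the others. This gives
$$\frac12\le1-\epsilon\le\frac14+\frac{(4\tau+1)\rho^M}\sigma .$$
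Since $\sigma^2\ge\eta(1-\eta)$, it follows that $\|a\|/\sigma\ge\rho^{-M}/16$ for all $M\ge M_0$. Lemma 3 now yields
$$\frac{\beta D_M(\beta)}M\ge\frac{c\,\rho^{-2M}}{M^2}\qquad(M\ge M_0),\tag{11}$$
where $M_0$ and $c>0$ depend on neither $\beta$ nor $\epsilon$. Hence only finitely many $M$ matter, and the limit in (b) follows from (a).

Now let $\epsilon\to0$. Let $d$ be the least distance between $u\cdot x$ and $u\cdot x'$ over $x\ne x'$. Considering only a closest pair gives $e_n(u)\ge2p_*^MQ(d/2)$. Comparing the variance of the $2^M$ subset sums with that of an arithmetic progression of step $d$, as in the argument of Erdős and Moser [12], gives
$$\frac{\|u\|^2}4\ge\frac{d^2(4^M-1)}{12}.$$
The choice $u_m=2^md$ attains equality and has $e_n(u)\le2Q(d/2)$. Therefore, uniformly for $M\le\sqrt{\ln(1/\epsilon)}$,
$$\frac{C_M}M=(4+o(1))\,\kappa\mathcal J\,\frac{4^M-1}{3M^2}\ln\frac1\epsilon .$$
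The fraction $(4^M-1)/(3M^2)$ equals $1$ at $M=1$ and is at least $5/4$ for $M\ge2$. For $M>\sqrt{\ln(1/\epsilon)}$, (11) shows that $C_M/M$ is of larger order than $\ln(1/\epsilon)$. This proves (b).

**Part (c).** Let $w^\circ$ consist of the numbers $\frac i6 2^{-k}$ for $i=1,2,3$ and $k\ge1$. They sum to $1$. For uniform alleles, $6W_n(w^\circ)$ is the sum of independent uniform variables on $[0,1]$, $[0,2]$ and $[0,3]$. Its density is symmetric about $3$, and equals
$$\frac{x^2}{12}\ \text{ on }[0,1],\qquad\frac{2x-1}{12}\ \text{ on }[1,2],\qquad\frac{4-(3-x)^2}{12}\ \text{ on }[2,3].$$
Its Fisher information is $\frac23\big[1+\frac12\ln3+(\ln3-1)\big]=\ln3$. Hence $J(W_n(w^\circ))=36\ln3$.

By compactness and lower semicontinuity, $J_*$ is attained at some $w$. If $J_*=4\pi^2$, the equality case of (10) gives
$$\prod_k\cos\frac{w_k\theta}2=\frac{\sin(\theta/2)}{(\theta/2)\,(1-\theta^2/4\pi^2)}.$$
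The zeros of the right side are the points $2\pi j$ with integer $|j|\ge2$, and they are all simple. So each nonconstant factor on the left vanishes exactly at the odd multiples of some $2\pi j$ with $j\ge2$. The zeros at $6\pi$ and $10\pi$ require factors with $j=3$ and $j=5$. Both factors vanish at $30\pi$, which would be a multiple zero. Thus $J_*>4\pi^2$. ∎

### E. Proof of Theorem 3

**A bound from integrality.** Add individuals of depth zero so that there are exactly $K$ known individuals. Let $a\ge1$ be the depth of the unknown individual, and put $L=D/a$. Let $g(j)$ be the number of $y\in\{0,1\}^K$ with $b\cdot y=j$. Define
$$d_j=g(j-a)-g(j),\qquad\mu_j=\max\{g(j-a),g(j)\}.$$
By (6) and (7), strong privacy implies
$$\beta\ge\bar v\,2^{-K-1}\sum_j\frac{d_j^2}{\mu_j}.\tag{12}$$

For $\tau\in\mathbb N\cup\{\infty\}$, let $\mathcal A_\tau$ be the set of $j$ with $\min\{g(j-a),g(j)\}<\tau$. We claim that
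$$\sum_{j\in\mathcal A_\tau}\frac{d_j^2}{\mu_j}\ge2\ln\min\Big\{\tau,\frac{2^K}L\Big\}.\tag{13}$$
Let $H(i)=\sum_{k=1}^{\min\{i,\tau\}}1/k$. For integers $i\ge0$ and $d\ge1$,
$$\frac{d^2}{i+d}\ge\frac d{i+1}\ge H(i+d)-H(i).$$
So the left side of (13) is at least $\sum_j|H(g(j-a))-H(g(j))|$.

Split this sum into residue classes modulo $a$, as in [3, Lemma 3]. Along a class $\varrho$, the function $g$ rises from $0$ to a maximum $g_\varrho$ and returns to $0$, so the class contributes at least $2H(g_\varrho)$. The support of $g$ lies in $[0,D-a]$ and meets each class in at most $L$ points. Hence $\sum_\varrho g_\varrho\ge2^K/L$. Since $H$ is subadditive, (13) follows.

**The exponent in part (a).** With $\tau=\infty$, (12) and (13) give $\beta\ge\bar v2^{-K}\ln(2^K/L)$. By (5),
$$\ln L\ge(1-\lambda/2-o(1))\ln(1/\beta).$$
Lemma 3 gives $D\to\infty$. By Lemma 1(c) and $e_n(0)>\epsilon$, the ratio $a^2/D$ is bounded away from zero. Hence $D=L^2a^2/D\ge\beta^{-(2-\lambda)+o(1)}$.

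For the upper bound, fix $0<\lambda'<\lambda\le1$. Let $t$ be a power of two within a factor $2$ of $\beta^{-\lambda'/2}$. Use two ladders of step $1$ and lengths $t$ and $2^K/t\ge t$, and give the unknown individual weight $1$. The number of subsets of given total weight rises from $0$ to $t$ in unit steps, stays constant, and falls in unit steps.

In (7), bound the two terms that involve a zero count by $2^{-K}$ each, and the others by (6). The average leakage is at most
$$2^{-K}(\bar v\ln t+3)=(\lambda'/\lambda+o(1))\beta<\beta.$$
By Lemma 1(a), a depth of $O((2^K/t)^2)=\beta^{-(2-\lambda')+o(1)}$ suffices. Let $\lambda'\uparrow\lambda$.

**The converse at depth of order $1/\beta$.** Let $\lambda>0$ be arbitrary, and suppose that $\beta D\to\Gamma<\infty$ along a subsequence. By Theorem 2, $\Gamma>0$. As in the converse of that theorem, we may assume that $a/\sqrt{\kappa D}\to u$ with $u^2\ge E_1$. We may also assume that $W_D=(b\cdot\mathbf y-\mathbb E\,b\cdot\mathbf y)/D$ converges in distribution to some $W$ with $J(W)\ge J_*$. Then $\beta L^2\to\Gamma/(\kappa u^2)$, and $2^K$ is of order $L^2\ln L$.

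Fix $\psi\in C_c^\infty$. Put $\psi_j=\psi((j-\mathbb E\,b\cdot\mathbf y)/D)$ and $z_j=\psi_j\mu_j/L$. We use the identity
$$\frac{d_j^2}{\mu_j}=\frac{2d_j\psi_j}L-\frac{\psi_j^2\mu_j}{L^2}+\frac{(d_j-z_j)^2}{\mu_j}.\tag{14}$$

For the first term,
$$2^{-K}\sum_jd_j\psi_j=\mathbb E\big[\psi(W_D+1/L)-\psi(W_D)\big]=\frac{\mathbb E\psi'(W)+o(1)}L.$$

For the second term, the Cauchy–Schwarz inequality, (12) and $\sum_j\mu_j\le2^{K+1}$ give $2^{-K}\sum_j|d_j|\to0$. Therefore $2^{-K}\sum_j\psi_j^2\mu_j\to\mathbb E\psi(W)^2$.

For the third term, take $\tau=\lfloor L/\ln L\rfloor$. If $j\in\mathcal A_\tau$ and $d_j\ne0$, then $\mu_j\le\tau|d_j|$, so $|z_j|\le|d_j|\sup|\psi|/\ln L$. By (13), the third terms sum to at least $(2-o(1))\ln\tau=(1-o(1))\ln(1/\beta)$.

Insert these three estimates into (12), divide by $\beta$, and take the supremum over $\psi$. We obtain
$$1\ge\frac{\bar v\kappa u^2J(W)}{2\Gamma}+\frac1\lambda\ge\frac{C_1}\Gamma+\frac1\lambda.$$
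For $\lambda\le1$ this is impossible, which completes (a). For $\lambda>1$ it is the lower bound in (b).

**Achievability in part (b).** Put $J^\circ=36\ln3$, fix $\delta\in(0,1)$, and define $\ell$ by
$$\frac{\bar v(J^\circ+2\delta)}{2\ell^2}=\Big(1-\frac1\lambda\Big)\beta.$$
Let $t$ be the power of two in $[\delta\ell,2\delta\ell)$. It suffices to argue along subsequences on which $t/\ell\to\delta'$. Let $\Xi$ be the sum of three independent uniform variables on $[0,\delta']$. Its density $\chi$ is $C^1$, and $\chi'^2/\chi$ is bounded.

Let $W^{(r)}=\sum_{k\le r}w_k^\circ Y_k$, with $w^\circ$ as in the proof of Theorem 2(c). Let $f_r(x)=\mathbb E\chi(x-W^{(r)})$ be the density of $W^{(r)}+\Xi$. By the Cauchy–Schwarz inequality, $f_r'^2/f_r\le\sup\chi'^2/\chi$. As $r\to\infty$, $f_r$ and $f_r'$ converge pointwise, and the limiting density is positive on $(0,1+3\delta')$. Bounded convergence gives
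$$J(W^{(r)}+\Xi)\to J(W_n(w^\circ)+\Xi)\le J^\circ .$$
Fix $r$ so large that $J(W^{(r)}+\Xi)\le J^\circ+\delta$ and $\sum_{k>r}w^\circ_k<3\delta'$. Since $W_n(w^\circ)$ has support $[0,1]$, consecutive atoms of $W^{(r)}$ are then less than $3\delta'$ apart. So the support of $f_r$ is an interval, and $f_r>0$ in its interior.

Put $s=2^{K-r}/t^2$. By (5), $s$ is a power of two of order $\ln\ell$, so $h=t/s$ is an integer for small $\beta$. Give the unknown individual weight $1$, and use the mask
$$B=\sum_{k\le r}\lfloor w_k^\circ\ell\rfloor Y_k+U_t+U_t'+hU''_s,$$
whose last three terms come from independent ladders. It uses exactly $K$ known individuals, and $L\le(1+6\delta)\ell+1$. Let $f$ be its mass function. Fix $0<\gamma<\min\{\delta,w_1^\circ,\dots,w_r^\circ\}$. We split (7), averaged over $n$, into the terms within $\gamma\ell$ of an end of the support and the remaining terms.

*The remaining terms.* The mass function $f^\circ$ of $U_t+U_t'+hU_s''$ satisfies
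$$t^2\big(f^\circ(j)-f^\circ(j-1)\big)=\mathbb P(j-t<hU''_s\le j)-\mathbb P(j-2t<hU''_s\le j-t).$$
Since $s\to\infty$, the distribution function of $hU_s''/\ell$ converges uniformly to the uniform one on $[0,\delta']$. Thus $\ell^2\Delta f^\circ(\lfloor\ell x\rfloor)\to\chi'(x)$ uniformly. As $f$ is an average of $2^r$ translates of $f^\circ$, we get
$$\ell f(\lfloor\ell x\rfloor)\to f_r(x),\qquad\ell^2\Delta f(\lfloor\ell x\rfloor)\to f_r'(x)\qquad\text{uniformly.}$$
Away from the ends, $f_r$ is bounded below. By (6), these terms contribute at most $\bar v(J^\circ+\delta+o(1))/(2\ell^2)$.

*The terms near the ends.* Put $g=2^Kf$. For $j\le\gamma\ell$, the event $B=j$ forces $Y_1=\dots=Y_r=0$, and also $j<t$. Hence, on the block $ih\le j<(i+1)h$,
$$g(j)-g(j-1)=i+1,\qquad g(j-1)\ge hi(i+1)/2.$$
On block $0$ we have $g(j)=j+1$, so by (6) it contributes at most $2^{-K}(\frac{\bar v}2\ln\ell+O(1))$. Each block $i\ge1$ contributes at most $2^{-K}\bar v(i+1)/i\le2^{1-K}\bar v$. There are at most $\gamma s/\delta$ such blocks. The right end is symmetric. By (5), the two ends together contribute at most
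$$2^{-K}\bar v\,(1+O(\gamma)+o(1))\ln\ell=(1+O(\gamma)+o(1))\,\frac\beta\lambda,$$
where the implied constant does not depend on $\gamma$.

The total leakage divided by $\beta$ is thus at most
$$\Big(1-\frac1\lambda\Big)\frac{J^\circ+\delta}{J^\circ+2\delta}+\frac{1+O(\gamma)}\lambda+o(1).$$
This is below $1$ if $\gamma$ and then $\beta$ are small enough.

By Lemma 2, choose $u$ with $u^2\le E_1+\delta$ and $e_n(u)<\epsilon$ for all $n$, and set $\alpha_0=\lceil\kappa u^2L\rceil$. Lemma 1(c) gives (1) for small $\beta$, and
$$\limsup\beta D\le\frac{\lambda}{\lambda-1}\cdot\frac{\kappa(E_1+\delta)(1+6\delta)^2\,\bar v\,(J^\circ+2\delta)}2.$$
Letting $\delta\to0$ completes the proof. ∎

### F. Discussion

Diluting an individual by a factor $L$ costs a depth of order $L^2$. A uniform mask leaks an amount of order $1/L$, because of the jumps at its two ends. A smooth mask leaks an amount of order $1/L^2$. This accounts for the step from $\beta^{-2}$ to $\beta^{-1}$.

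The scheme of [1] instead spreads a bounded leakage over many unknown individuals. By (11), the depth of any such scheme is exponential in $M$. Large pools do have one advantage: [1] uses one known individual per unknown individual, whereas we use order $\log(1/\beta)$ for a pool of fixed size. Our guarantees concern one pool and do not cover the reuse of known individuals in other pools.

For uniform alleles, $\log_2(1/\beta)+O(1)$ known individuals are necessary and sufficient for strong privacy alone [3]. Theorem 3 shows that depth $O(1/\beta)$ requires $\log_2\ln(1/\beta)+O(1)$ more. The transition is abrupt, since one additional individual doubles $\lambda$. Passing from $\lambda=3/4$ to $\lambda=3/2$, for example, lowers the optimal depth from $\beta^{-5/4+o(1)}$ to about $3C_1/\beta$.

## IV. Order-Optimal Schemes with Random Coverage Depth

We now let the numbers of fragments be independent Poisson variables, with means $a_m$ and $b_k$ at every position. Then $D$ is the mean total depth. This corresponds to the random model of [1, Section IV] when the variance of each depth equals its mean, and we treat it without a normal approximation.

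**Theorem 4.** *Under Poisson coverage the following hold.*

*(a) For uniform known alleles, the scheme of Theorem 1(a) satisfies (1) and (2) if (3) holds and*
$$\alpha_0\ge\frac{2(L+1)}{(1-2\eta)^2}\ln\frac2\epsilon.$$

*(b) For any $M$, $K$ and allele frequencies, every scheme satisfying (1) and (2) has*
$$D\ge\frac{3\bar v\,\eta(1-\eta)}{4\beta}\ln\frac{p_*}{2\epsilon}.$$

### A. Mathematical Model

The observation at a position is now the pair $R=(R^1,R^0)$ of numbers of reads equal to $1$ and to $0$. Given the alleles, these are independent Poisson variables with means $D\theta$ and $D(1-\theta)$, where
$$\theta=\eta+(1-2\eta)S/D\in[\eta,1-\eta],\qquad S=a\cdot\mathbf x+b\cdot\mathbf y.$$

### B. Proof of Theorem 4

(a) The law of $R$ depends on the alleles only through $S$. So (2) follows from Theorem 1(a) by data processing.

The difference $R^1-R^0$ has mean $(1-2\eta)(2S-D)$. Given $\mathbf y$, its possible means are $2z$ apart, where $z=(1-2\eta)\alpha_0$. Its centered log moment generating function at $\zeta$ is at most $D(e^{|\zeta|}-1-|\zeta|)$. By Bernstein's bound, decoding to the nearest mean fails with probability at most
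$$2\exp\Big(-\frac{z^2}{2D+2z/3}\Big)\le2\exp\Big(-\frac{(1-2\eta)^2\alpha_0}{2(L+1)}\Big)\le\epsilon.$$

(b) Reveal all alleles except $X_m$. Since $\mathrm{KL}(\mathrm{Poi}(\mu)\|\mathrm{Poi}(\mu'))\le(\mu-\mu')^2/\mu'$, the divergence between the two laws of $R$ is at most
$$\frac{(1-2\eta)^2a_m^2}{D\theta(1-\theta)}\le\frac{a_m^2}{\kappa D}.$$
As in Lemma 1(b), this gives $a_m^2\ge\kappa D\ln(p_*/2\epsilon)$.

Next consider the statistic $R^1/(R^1+R^0)\in[0,1]$, set to $0$ when there are no reads. Given the alleles, its mean is $(1-e^{-D})\theta$. Using it in place of $R/D$ in the proof of Lemma 3 gives
$$M\beta\ge2(1-e^{-D})^2\,\bar v(1-2\eta)^2\|a\|^2/D^2 .$$
Since $D\ge1$, we have $2(1-e^{-D})^2>3/4$. Combining the two bounds proves (b). ∎

## V. Conclusion and Future Steps

With one sequencer, independent alleles and constant public depths, privacy level $\beta$ costs a total depth of $(C_M+o(1))/\beta$ for fixed $M$ and fixed $\epsilon<p_*$. The constant is a product of a read-error factor, a decoding factor and a minimal Fisher information. Logarithmically many known individuals suffice to attain it.

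Several questions remain. We have located $J_*$ within $0.2\%$ but have no closed form for it. The threshold of Theorem 3 is proved for strong privacy, and it may be lower when read errors are allowed to contribute to privacy. Under Poisson coverage we have found the optimal order for uniform known alleles, but not the leading constant. Correlated SNPs, and fragments that cover several SNPs, are outside the present model.
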